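# The Shortest Connection Game with Reusable Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Shortest Connection Game of Darmann, Pferschy and Schauer, two selfish players walk through a graph until one reaches a vertex that the other has visited. To keep the game finite, no edge may be used twice. We ask what happens to the equilibrium when every edge may be used $r$ times and $r$ grows. Costs are nonnegative integers, and ties are broken in the opponent's favour, as in the original game.

With positive costs, the length of the equilibrium play is bounded independently of $r$, but its outcome need not settle. The sets of $r$ for which given cost bounds are met are then exactly the sets accepted in time $O(r)$ by alternating counter machines. All of them arise on undirected complete graphs with costs 1 and 2, and on directed cactus graphs with all costs but one equal to 1. On both classes convergence is undecidable, and one fixed instance is EXPTIME-complete when $r$ is given in binary.

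In contrast, on directed graphs whose directed cycles are pairwise vertex-disjoint, the equilibrium costs are eventually affine in $r$ on residue classes, and the formulas can be computed. This holds even with zero costs. It fails on a six-vertex graph with loops if ties are broken against the opponent.

**Keywords:** shortest path problem, game theory, undecidability, cactus graph, Presburger arithmetic

## 1. Introduction

The Shortest Connection Game was introduced by Darmann, Pferschy and Schauer [4]. An instance consists of a graph $G=(V,E)$ with $n$ vertices, nonnegative integer edge costs, and distinct vertices $s,t$. The graph is directed unless stated otherwise.

Player $A$ (she) starts in $s$ and player $B$ (he) in $t$. Beginning with $A$, they alternately move along one edge and pay its cost. The vertices a player has visited form that player's *territory*. The game ends when a player enters the other's territory, and each wants to pay as little as possible. For an integer *capacity* $r\ge1$ we impose two rules.

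> **(R1)** A move is allowed only if a meeting remains possible after it.
>
> **(R2$_r$)** No edge may be traversed more than $r$ times.

For an undirected edge, both directions count together. We assume that a meeting is possible for $r=1$. The optional restriction to simple paths in [4] is not imposed.

The original game is the case $r=1$. Its authors observe that walking in circles can be a sensible way to avoid an expensive edge, and they limit it only to obtain a finite game. One would hope that such a limit stops mattering once it is generous enough. This is our question:

> *Does the equilibrium settle as $r$ grows, and can its eventual behaviour be determined from the instance?*

### 1.1 Game Theoretic Setting

A *configuration* records the two locations, the two territories and whose turn it is. A *position* also records the remaining capacity of every edge. Its *value* is the pair of costs that $A$ and $B$ still pay under backward induction.

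After the meeting the value is $(0,0)$. Otherwise the mover adds the cost of each available edge to his or her component of the resulting value, and chooses the best pair. With no available edge the value is $\infty=(\infty,\infty)$. This convention enforces (R1).

As in [4], ties are broken *optimistically*: a player first minimizes his or her own cost, and then the opponent's. We write $\mathrm{val}(r)=(c_A(r),c_B(r))$ for the value of the initial position. Since backward induction gives an equilibrium from every position, each player does at least as well as any strategy of that player guarantees.

**Example 1.** Take six vertices $s,a_0,a_1,t,b_0,b_1$, each with a loop. The loop at $s$ costs 1, those at $a_0,a_1$ cost 2, and the others cost 0. For $k=0,1$, add edges $(s,a_k)$ and $(b_k,a_k)$ of cost 0 and $(t,b_k)$ of cost $k$. In this example only, ties are broken *pessimistically*: an indifferent player maximizes the opponent's cost.

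The first player to leave home fixes $k$, since (R1) makes the other follow. Then $B$ pays $k$ and prolongs the play for as long as that is free. Suppose that $A$ has used her loop $j=r-x$ times.

- If $A$ now leaves first, $B$ makes her use the loop at $a_k$ exactly $r$ times. She picks $k=1$, and the outcome is $(3r-x,1)$.
- If $B$ now leaves first, which requires $j\ge1$, he picks $k=0$ and finishes with his move number $j+r+1$. Her best reply uses the loop at $s$ a total of $r$ times and the loop at $a_0$ exactly $j$ times. The outcome is $(3r-2x,0)$.

Backward induction runs through $x=0,1,\dots,r$, treating first $A$'s chance to leave and then $B$'s. At $x=0$, $A$ must leave. Player $B$ pre-empts every departure of $A$, but never a later departure of his own. Player $A$ pre-empts his departure at $x$ at the least $x'>x$ with $x'\ge2x$. So she would leave precisely at $x=0,1,2,4,8,\dots$, and only at $x=r$ has $B$ no earlier turn. Hence $B$ pays 1 if $r$ is a power of two, and 0 otherwise.

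### 1.2 Related Literature and Our Contribution

For $r=1$, the game is PSPACE-complete on directed bipartite graphs and NP-hard on acyclic graphs and on cactus graphs [4]. (A cactus is a graph whose underlying undirected graph has every edge on at most one cycle.) Undirected graphs are not treated there. Partizan Geography, which has two tokens but no costs, is PSPACE-complete on directed graphs [6] and on undirected graphs [5, 9].

The closest earlier work on our question concerns subtraction games with several heaps. Larsson and Wästlund [8] proved that their equivalence is undecidable. Gurvich and Vyalyi [7] gave a fixed such game that requires exponential time and one that is PSPACE-hard. In those games the players work on common heaps and may refill them. Here capacities only decrease, all start at the same value, and the players never use a common edge.

We prove the following results.

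- **Positive costs.** We characterize the possible dependence of the decision problem on $r$. Every possibility occurs on undirected complete graphs and on directed cactus graphs, and convergence is undecidable on both (Proposition 1, Theorem 6).
- **Undirected graphs.** The game with $r=1$ is PSPACE-complete on complete graphs with costs 1 and 2 (Corollary 4).
- **Vertex-disjoint directed cycles.** The whole sequence $\mathrm{val}(r)$ has a computable closed form (Theorem 7). In particular, the behaviour of Example 1 is impossible under the optimistic rule.

Several ingredients are standard. These include challenging an announced zero test (see [1]), the computation-table game of [2], and the use of Presburger arithmetic for counter systems without nested cycles [3]. The new parts are the two graph constructions and the analysis of unbounded, non-zero-sum payoffs in Theorem 7.

## 2. Hardness Results for Reusable Edges

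The decision problem of [4] extends as follows.

> **Input:** An instance, bounds $C_A,C_B$, and a capacity $r$.
>
> **Question:** Is $c_A(r)\le C_A$ and $c_B(r)\le C_B$?

For a fixed instance and fixed bounds, the capacities with answer "yes" form a *yes-set*.

An *alternating counter machine* has a finite control and finitely many counters. An instruction increments a counter, decrements a positive counter, tests for zero, branches existentially or universally, accepts, or rejects. The machine starts with $r$ in the first counter and 0 in the others. Let $\mathcal L$ be the class of sets of positive integers accepted by such a machine with all computation paths of length at most $Kr$, for some constant $K$.

### 2.1 Positive Costs and Counter Machines

**Proposition 1.** *Let $G$ be directed or undirected, with positive costs, and let $\kappa$ be the ratio of the largest cost to the smallest. From every position of finite value, the equilibrium play has at most $(4\kappa)^{2n^3}$ moves. Moreover, every yes-set of the instance belongs to $\mathcal L$.*

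**Proof.** A shortest completion of the play repeats no configuration, since the moves in between could be deleted. The territories change fewer than $n$ times, so such a completion has at most $2n^3$ moves.

We show by induction that if a completion with $j$ moves exists, then the equilibrium play has at most $(4\kappa)^j$ moves. This is clear for $j=0$. For $j\ge1$, the first move of the completion secures the mover a cost of at most $2c_{\max}(4\kappa)^{j-1}$. In equilibrium the mover therefore makes at most $2\kappa(4\kappa)^{j-1}$ moves, and these are at least half of all moves.

Thus all values lie in a finite set independent of $r$. A machine keeps the configuration and a claimed value in its finite control, and the capacities in its counters. It guesses the values after all available moves and checks them against the claim. It then universally chooses a move and verifies the corresponding guess. Each stage takes constant time and lowers a capacity, so the running time, including initialization, is $O(r)$. ∎

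For the converse we use an intermediate game. A *stock game* has finitely many states and letters, each owned by $A$ or $B$. In a *transition* $(q,\lambda,q')$, one player owns the state $q$ and the letter $\lambda$, and the other owns $q'$. There is at most one transition for each pair $(q,\lambda)$.

Play starts in a state $q_0$ of $A$. The owner of the current state follows a transition whose letter has been used fewer than $r$ times. A player who cannot do so loses. We may assume that each player owns a state and that every letter occurs in a transition.

**Lemma 2.** *From a machine for $S\in\mathcal L$ and its constant $K$, one can construct a stock game that $A$ wins exactly for $r\in S$.*

**Proof.** A *pool* consists of $K+2$ letters with the same owner that always label parallel transitions. It acts as one letter with $(K+2)r$ units. A *free move* uses a pool of its own. Where a player would move twice in succession, we insert a forced free move of the opponent.

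For each counter $i$, player $X$ has pools $I_i^X$ and $D_i^X$. An increment makes both players spend a unit of their $I_i$-pool, and a decrement a unit of their $D_i$-pool. The counter therefore equals the remaining size of either $D_i$-pool minus that of either $I_i$-pool.

Existential and universal branches are free moves of $A$ and $B$, respectively. Acceptance is a state of $B$ without transitions, and rejection is such a state of $A$.

At a zero test, $A$ announces the result. Then $B$ either lets the simulation continue or starts a race in which the players spend units alternately.

- After "zero", $B$ starts and spends from $D_i^B$, while $A$ spends from $I_i^A$.
- After "positive", $A$ starts and spends from $D_i^A$, while $B$ spends from $I_i^B$.

In both cases $A$ wins the race exactly if her announcement was true.

To load the input, give $A$ a single letter $\lambda$ and $B$ a single letter $\mu$. Initially $A$ may repeatedly play $\lambda$, after which $B$ must play $\mu$ and the first counter is incremented. She may stop by a free move. Then $B$ either starts the simulation or plays $\mu$ into the rejecting state. The latter is possible exactly if she stopped before $r$ repetitions.

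Loading and a truthful simulation never require more than $(K+2)r$ units of a pool. Hence $A$ wins exactly if the machine accepts $r$. ∎

### 2.2 Undirected Complete Graphs

**Theorem 3.** *From a stock game one can construct in polynomial time an instance on an undirected complete graph with costs 1 and 2 with the following property. For every $r$, $\mathrm{val}(r)=(1,2)$ if $A$ wins the stock game, and $\mathrm{val}(r)=(2,0)$ otherwise.*

**Proof.** *Part 1: Construction.* Each player $X$ has a *side* of the graph, containing a vertex $X_q$ for every state $q$. For each letter $\lambda$, put vertices $u_\lambda,v_\lambda$ on its owner's side.

Consider a transition $e=(q,\lambda,q')$. Let $X$ own $q$, and let $Y$ be the opponent. Put a vertex $f_e$ on $Y$'s side. The *route* of $e$ consists of five moves, made alternately by $X$ and $Y$:
$$X_q\to u_\lambda,\quad Y_q\to f_e,\quad u_\lambda\to v_\lambda,\quad f_e\to Y_{q'},\quad v_\lambda\to X_{q'}.$$
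All edges of routes are *cheap*, that is, they cost 1.

A pair of vertices from opposite sides is *legal* if it has the form $\{A_q,B_q\}$ or is a pair of locations during a route. Every vertex of a side belongs to some illegal pair. For each illegal pair, add a new vertex with cheap edges to both members. Let $Z$ be the set of these vertices, and make all edges inside $Z$ cheap. All other edges cost 2. Put $s=A_{q_0}$ and $t=B_{q_0}$.

*Part 2: The Reduction.* Edges between the territories are unused. So the mover can always finish at once, at cost at most 2 and at no cost to the opponent. Say that the mover *gives in* if this is the equilibrium choice.

Any other move costs both players at least 1. It is therefore preferred exactly if finishing costs 2, the move is cheap, and the opponent then gives in. Thus the mover gives in if and only if

1. there is a cheap edge from the mover's location into the opponent's territory, or
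2. no available cheap move leads to a position where the opponent gives in.

Suppose that both territories lie in their own sides, that the mover is at $x$ and the opponent at $y$, and that $\{x,y\}$ is legal. No cheap edge joins the sides, so (1) fails. Two kinds of cheap move cannot make the opponent give in.

- The mover goes to $x'$ on the same side, with $\{x',y\}$ illegal. Then (1) fails for the opponent, who can go to the vertex of $Z$ belonging to this pair. The mover must then give in by (1).
- The mover goes to $z\in Z$. Since $\{x,y\}$ is legal, $z$ is not a cheap neighbour of $y$, so (1) fails for the opponent. The opponent can go to a cheap neighbour of $y$ in $Z$, and again the mover must give in by (1).

So only cheap moves to legal pairs matter. The following table, for $e=(q,\lambda,q')$ as above, shows that these moves follow the routes.

| Locations | Mover | Cheap neighbours on the mover's side | Those giving a legal pair |
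|---|---|---|---|
| $X_q,Y_q$ | $X$ | $u_\mu$ for letters $\mu$ leaving $q$; some $f_{e'}$ | these $u_\mu$ |
| $u_\lambda,Y_q$ | $Y$ | $f_{e'}$ for $e'$ leaving $q$; some $v_\mu$ | $f_e$ |
| $u_\lambda,f_e$ | $X$ | $v_\lambda$; some $X_p$ | $v_\lambda$ |
| $v_\lambda,f_e$ | $Y$ | $Y_q$, $Y_{q'}$ | $Y_{q'}$ |
| $v_\lambda,Y_{q'}$ | $X$ | $u_\lambda$; some $X_p$ | $X_{q'}$ |

For the last two rows, note that $\{u_\lambda,Y_p\}$ is legal only if $X$ owns $p$, and $\{v_\lambda,Y_p\}$ only if $Y$ owns $p$.

Each edge of the route of $e$ is used only by routes with letter $\lambda$. If $\lambda$ has been used fewer than $r$ times, the whole route is available. Otherwise its third edge is exhausted. Its first two edges have been used equally often, so in this case $X$ is the one who gets stuck, at the first or third move.

Consequently $A$ gives in initially exactly if she loses the stock game, and then the value is $(2,0)$. Otherwise she makes the first move of a route, and $B$ gives in at cost 2. ∎

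**Corollary 4.** *For $r=1$, the decision problem is PSPACE-complete on undirected complete graphs with costs 1 and 2.*

**Proof.** Membership follows by depth-first search, as in [4]. For hardness, we express Schaefer's reduction from quantified CNF formulas [12] as a stock game.

The players choose truth values by free moves. After each choice, $B$ must play a letter belonging to the literal made true. Then $B$ picks a clause and $A$ picks a literal in it. Finally $B$ must play that literal's letter, which leads to a state of $A$ without transitions. He is stuck exactly if the literal is true. Now apply Theorem 3. ∎

## 3. Cactus Graphs and Vertex-Disjoint Cycles

In a cactus, cycles share no edges but may share vertices. We show that cacti are as hard as all graphs with positive costs, whereas vertex-disjoint directed cycles allow a complete solution.

### 3.1 Hardness on Cactus Graphs

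Each player will walk in a bouquet of cycles, one for each letter. The state of the stock game is stored in the delay between their returns to the centres.

**Theorem 5.** *From a stock game one can construct an instance on a directed cactus, with all costs but one equal to 1, with the following property. There are two fixed pairs such that $\mathrm{val}(r)$ is the first if $A$ wins the stock game and the second otherwise. The first pair is strictly cheaper for $A$.*

**Proof.** *Part 1: Coding states by numbers.* Replace each transition $e=(q,\lambda,q')$ by
$$q\xrightarrow{\alpha_e}e\xrightarrow{\beta_e}[\lambda,q']\xrightarrow{\lambda}q',$$
with new states $e$ and $[\lambda,q']$ and new letters $\alpha_e,\beta_e$. If $\lambda$ is available, so are all three moves. Otherwise the owner of $q$ gets stuck at the first or third move. Hence the winner is unchanged.

Take distinct unit vectors $g_q,g_e,g_\lambda$ for the original states, transitions and letters, and put
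$$\varphi(q)=g_q,\qquad \varphi(e)=g_e,\qquad \varphi([\lambda,q'])=g_\lambda-g_{q'},$$
$$\ell(\alpha_e)=g_q+g_e,\qquad \ell(\beta_e)=g_e+g_\lambda-g_{q'},\qquad \ell(\lambda)=g_\lambda .$$
Compare coordinates, beginning with those of the letters. This shows that $\ell$ of a letter is a sum of two values of $\varphi$ only if the two states are the ends of a transition with that letter.

Now replace the unit vectors by distinct numbers $4\cdot10^i$. This creates no new equalities of this kind, since the coefficients involved differ by at most 3. Then add a large multiple $C$ of 4 to every $\varphi$, and $2C$ to every $\ell$.

From here on, states and letters are those of the modified game. We have obtained multiples of 4, with $\varphi$ injective, such that $0<\varphi(q)<\ell(\lambda)\le D$ for all $q,\lambda$ and some $D$. If one player owns $q$ and $\lambda$ and the other owns $q'$, then
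$$(q,\lambda,q')\text{ is a transition}\iff \varphi(q)+\varphi(q')=\ell(\lambda).\tag{1}$$

*Part 2: Construction.* Start with vertices $s,t,b,h$. Add the following directed paths and cycles, all with new inner vertices:

- for each letter $\lambda$, a cycle of length $\ell(\lambda)$, through $s$ if $A$ owns $\lambda$ and through $b$ otherwise;
- a path of length $\varphi(q_0)$ from $t$ to $b$, and the edge $(b,h)$;
- the *expensive edge* $(h,s)$ of cost $5D$, and a *long path* with $2D$ edges from $h$ to $s$;
- a *tail* with $3D$ edges from $s$ to a new vertex.

Then attach two kinds of *dead end*:

- for each transition $(q,\lambda,q')$ of $A$, a single edge leaving the cycle of $\lambda$ at distance $\varphi(q)+1$ from $s$;
- for each multiple $d$ of 4 with $0<d<D$ that is not $\varphi(q)$ for a state $q$ of $A$, a path of two edges leaving the tail at distance $d$ from $s$.

All edges except the expensive one cost 1. The graph is a cactus, and every play ends with $B$ entering $s$.

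*Part 3: Who can force the last edge.* We claim that $A$ can force the expensive edge if she wins the stock game, and that otherwise $B$ can force the long path.

A *round* is a move of $A$ followed by one of $B$. The start of a round *represents* a state $q$ of $A$ if she is at $s$ and $B$ is $\varphi(q)$ moves from $b$. It represents a state $q'$ of $B$ if he is at $b$ and $A$ is on a cycle, $\varphi(q')$ moves from $s$. The initial position represents $q_0$. By (1), entering the cycle of a transition leads to a position representing its target.

While $A$ is on a cycle or at $s$, she has at least $3D$ moves left. So (R1) does not obstruct these moves.

Suppose that $A$ follows a winning strategy of the stock game, and consider a position representing a state $q'$ of $B$. Her next move takes her to the start of a one-edge dead end. Player $B$ can leave the simulation in two ways.

- He moves to $h$. Then she enters the dead end, and (R1) forces the expensive edge.
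- He enters the cycle of a letter $\mu$ with no transition from $q'$. When $A$ next starts a round at $s$, he is $d=\ell(\mu)-\varphi(q')$ moves from $b$. By (1), the tail has a dead end at distance $d$. She follows the tail and enters this dead end while he stands at $b$. Rule (R1) forces him through $h$ and along the expensive edge.

Since $B$ loses the stock game, one of these cases eventually occurs.

Now suppose that $B$ follows a winning strategy, and count rounds from a position representing a state $q$ of $A$. He cannot finish before round $\varphi(q)+2$, and the tail has no dead end at distance $\varphi(q)$. So by (R1), $A$ cannot enter a dead end before he makes his choice at $b$.

If she has chosen the cycle of a transition from $q$, he answers according to his strategy. His cycle is longer than the rest of hers, so (R1) keeps her out of the dead ends until she is back at $s$.

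Otherwise she stands at distance $\varphi(q)+1$ on another cycle or on the tail, where no dead end starts. He moves to $h$, she has to move on, and he enters the long path. This is allowed, since she still has at least $2D$ moves. As $A$ loses the stock game, this case eventually occurs.

*Part 4: The equilibrium.* From any position of finite value, $A$ can limit $B$ to at most $4D+1$ further moves by entering the tail, unless she has left the cycles already. Hence an equilibrium play that avoids the expensive edge costs $B$ less than $5D$. He strictly prefers it to any play using that edge.

As long as $B$ has not left $h$, he can head straight for the expensive edge. This is his quickest way to finish, so (R1) permits it, and it takes at most $D+2$ moves. An equilibrium play from such a position that uses the expensive edge therefore has at most $D+2$ moves of $B$. A play using the long path has at least $2D>D+2$. So $A$ strictly prefers the former.

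By backward induction, the equilibrium play uses the expensive edge exactly if $A$ can force it. Put $d_0=\varphi(q_0)$. If she can, then $B$ heads straight for it, and
$$\mathrm{val}(r)=(d_0+2,\ d_0+1+5D).$$
Otherwise the play lasts at least $d_0+1+2D$ rounds. Player $A$ attains this bound by entering the tail at once, because $B$'s best reply is then to head straight for the long path. Both players pay $d_0+1+2D$. ∎

The exceptional edge is needed. If all costs are 1, both players prefer shorter plays, so $\mathrm{val}(r)$ is constant for $r\ge2n^3$.

**Theorem 6.** *The following statements hold for undirected complete graphs with costs 1 and 2, and also for directed cactus graphs with all costs but one equal to 1 and the remaining cost positive.*

*(a) The yes-sets are exactly the sets in $\mathcal L$.*

*(b) The set of primes is a yes-set. There is also a fixed instance, with fixed bounds, whose yes-set is EXPTIME-complete when $r$ is written in binary.*

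*(c) It is $\Sigma^0_2$-complete to decide whether $\mathrm{val}(r)$ is eventually constant, and likewise whether it is eventually periodic. It is $\Pi^0_1$-complete to decide whether $\mathrm{val}(r)=\mathrm{val}(1)$ for all $r$.*

**Proof.** Part (a) combines Proposition 1, Lemma 2 and Theorems 3 and 5.

Next, $\mathcal L$ contains every set that a deterministic one-tape Turing machine decides from the binary digits of $r$ in $O(r)$ steps. To see this, let the Turing machine leave its answer in its first cell. Following [2], a counter machine keeps a time $\tau$ and a cell index $i$ in counters, and a claim about that cell in its finite control. It starts with the claim of acceptance. It repeatedly guesses three cells at time $\tau-1$ that imply the claim, and universally continues with one of them. At time 0 it finds the required input symbol by halving $r$ a total of $i$ times, in $O(r+i)$ steps. The construction is effective, given the time bound.

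This applies to the primes and to a suitably padded EXPTIME-complete language. Every yes-set is in EXPTIME, since a fixed instance has $O((r+1)^{|E|})$ positions. This proves (b).

For (c), let $M$ be a Turing machine with a marked state, run on the empty input. It is $\Sigma^0_2$-complete to decide whether it visits that state finitely often, and $\Pi^0_1$-complete to decide whether it never does (see [13]). Put
$$S_M=\{2^j: j\ge1,\ M\text{ is in the marked state after } j\text{ steps}\}.$$
This set is decidable in time polynomial in $\log r$, with a bound computable from $M$. So we can construct an instance with one value on $S_M$ and another on its complement. Its value is eventually constant, or eventually periodic, exactly if $S_M$ is finite. It is constant exactly if $S_M$ is empty. The upper bounds hold because $\mathrm{val}(r)$ is computable. ∎

### 3.2 An Algorithm for Vertex-Disjoint Cycles

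When the directed cycles are vertex-disjoint, the players circle until one of them leaves. This is a centipede game [11] whose length grows with $r$. Example 1 shows how it can produce irregular behaviour: the player who leaves prefers to do so late, while the opponent would gain from an earlier departure. We show that the optimistic rule excludes this conflict, apart from boundedly many exceptions.

**Theorem 7.** *Let $G$ be a directed graph, possibly with loops, whose directed cycles are pairwise vertex-disjoint. Let the costs be nonnegative integers and let ties be broken optimistically. Then one can compute integers $r_0,p$ and affine maps $L_0,\dots,L_{p-1}$ such that*
$$\mathrm{val}(r)=L_{r\bmod p}(r)\qquad\text{for all } r\ge r_0 .$$
*In particular, the questions in Theorem 6(c) are decidable for these instances. If all costs are positive, $\mathrm{val}(r)$ is eventually periodic.*

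Call a set or function *definable* if it is first-order definable in $(\mathbb N,+)$. This theory is decidable, and it has effective quantifier elimination once order and congruences are added [10]. A definable function is therefore given by finitely many cases, described by linear inequalities and congruences, in each of which it is affine (or, in our setting, $\infty$).

Single out one variable $x$. For a suitable modulus, the range of $x$ splits into boundedly many *pieces* on which the function is affine in $x$ or infinite. Each piece is an interval intersected with a residue class. Here "bounded" means bounded independently of the other variables, and "almost all" will mean all but boundedly many. So the function has a well-defined *slope* at almost all $x$ where it is finite. Taking common refinements of pieces gives three facts.

- **(S1)** For a fixed multiple $P$ of the modulus, $x-P$ and $x$ lie in the same piece for almost all $x$.
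- **(S2)** If a definable function always equals one of finitely many definable functions, then at almost all $x$ it has the slope of one that it equals there.
- **(S3)** A definable function $y(x)$ is injective on each piece of nonzero slope. So at almost all $x$ of nonzero slope, it avoids any given set of bounded size. In particular, the chain rule holds at almost all $x$, with slope 0 wherever the inner function has slope 0.

**Proof of Theorem 7.** Every strong component of $G$ is a single vertex or a directed cycle. Call a move into the mover's own territory a *waiting move*. There is at most one in each configuration, and it exists exactly if the mover has visited the whole current cycle. Every other move uses a fresh edge.

A player's *clock* counts his or her waiting moves since last entering a new vertex. On a cycle of length $\ell$, a waiting move is available exactly while the clock is below $\ell(r-1)+1$. The value is thus a function $V_\sigma(u,w,r)$ of the configuration $\sigma$, the clocks $u$ of $A$ and $w$ of $B$, and $r$. The recursion defines it for all $u,w\ge0$.

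Let $\rho_A,\rho_B\ge0$ be the mean edge costs of the cycles on which the players stand, taken as 0 for a player on no cycle. We prove three statements by induction on the number of unvisited vertices.

- **(I)** $V_\sigma$ is definable, by a formula that can be computed.
- **(II)** For almost all $w$ where $V_\sigma(0,w,r)$ is finite, its slope $(f,g)$ in $w$ satisfies $f=0$ or $g=-\rho_B$.
- **(III)** For almost all $u$ where $V_\sigma(u,0,r)$ is finite, its slope $(f,g)$ in $u$ satisfies $g=0$ or $f=-\rho_A$.

*Part 1: The waiting line.* Let $\sigma=\sigma_0,\sigma_1,\dots$ be the configurations reached by waiting moves only. This sequence is periodic or has at most two terms. Let $m$ be the number of successive waiting moves that the clocks allow. After $i\le m$ of them, let $u_i,w_i$ be the clocks and $U(i)$ the pair of costs paid. All these quantities are definable, and $U$ has slope $\frac12(\rho_A,\rho_B)$.

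Let $H(i)$ be the outcome if both players wait until step $i$ and the mover then makes the best non-waiting move. It is $\infty$ if there is no such move. A non-waiting move either ends the game, or visits a new vertex and resets the mover's clock. So if $A$ moves at step $i$, then
$$H(i)=U(i)+F_{\sigma_i}(w_i,r).$$
By induction and (S2), $F_{\sigma_i}$ is definable and its slope satisfies the condition in (II). If $B$ moves, the same holds with $u_i$ and (III).

For $i<j$, say that $i$ *beats* $j$ if the mover at step $i$ strictly prefers $H(i)$ to $H(j)$. Backward induction starts with the index $m$ and repeatedly passes to the largest index that beats the current one. If it ends at $i^*$, then $V_\sigma=H(i^*)$, and no index beats $i^*$.

Choose $P$ so that $P/2$ is a multiple of the period of $(\sigma_i)$, if there is one, and of the moduli of $H$ and all $F_{\sigma_i}$. We claim that for almost all $i$,
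$$i-P\text{ does not beat } i\quad\Longrightarrow\quad H(i-P)\ge H(i)\text{ in both components}.\tag{2}$$

By symmetry, let $A$ move at step $i$. By (S1), for almost all $i$ either both values are infinite or
$$H(i)-H(i-P)=\tfrac P2\,(\rho_A+f,\ \rho_B+g),\tag{3}$$
where $f=0$ or $g=-\rho_B$.

If $g=-\rho_B$, the second components agree, and (2) follows. If $f=0$, then step $i-P$ costs $A$ no more than step $i$. So it fails to beat $i$ only if it costs her the same and, *by the optimistic rule*, costs $B$ at least as much. This proves (2).

*Part 2: Proof of (I).* Call an interval $J\subseteq\{0,\dots,m\}$ *uniform* if it satisfies two conditions.

- Implication (2) holds whenever $i-P,i\in J$.
- For each $d\in\{1,\dots,P\}$ and all $i-d,i\in J$, whether $i-d$ beats $i$ depends only on $i\bmod P$.

A lexicographic comparison of two affine functions changes its result at most twice. Together with (2), this shows that $\{0,\dots,m\}$ splits into at most $N$ uniform intervals, for a constant $N$. For given $P$ and $N$ this assertion is a Presburger sentence, so suitable constants can be found by search.

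It now suffices to define the effect of one uniform interval $J$ on the current index. If no element of $J$ beats that index, nothing changes. Otherwise backward induction visits indices $k_0>k_1>\cdots$ in $J$. The first is definable, and we have to define the last.

We claim that $k_j-k_{j+1}\le P$. Suppose not. Write $k=k_j$ and $k_{j+1}=k-zP-d$, with $z\ge1$ and $1\le d\le P$. None of $k-1,\dots,k-P$ beats $k$. By uniformity and (2),
$$H(k)\le H(k-P)\le\dots\le H(k-zP)$$
in both components. Also by uniformity, $k_{j+1}$ does not beat $k-zP$. Hence it does not beat $k$, a contradiction.

So each gap $k_j-k_{j+1}$ is determined by $k_j\bmod P$ and the finite comparison table of $J$. For each table and each residue of $k_0$, the offsets $k_0-k_j$ therefore run through a fixed finite or eventually periodic set, until they would leave $J$. The last index is thus definable.

Composing at most $N$ such steps defines $i^*$, and hence $V_\sigma$.

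*Part 3: Proof of (II) and (III).* By symmetry it suffices to prove (II). Put $u=0$, and let $2\delta$ be the slope of $i^*$ in $w$. Then $u_{i^*}$ has slope $\delta$, the clock $w_{i^*}$ has slope $1+\delta$, and $U(i^*)$ has slope $\delta(\rho_A,\rho_B)$.

By (S3), we may discard boundedly many $w$ and assume the following. If $\delta\ne0$, then $i^*\ge P$. If the clock appearing in $F_{\sigma_{i^*}}$ has nonzero slope, then it avoids the exceptions to (S1) and to the slope condition for $F_{\sigma_{i^*}}$. Let $(f,g)$ be the slope of $F_{\sigma_{i^*}}$ there.

*Case 1: $A$ moves at step $i^*$.* The slope of $V_\sigma$ is
$$\delta(\rho_A,\rho_B)+(1+\delta)(f,g),$$
where the second term is absent if $\delta=-1$. If $\delta=-1$ or $g=-\rho_B$, its second component is $-\rho_B$, as required.

Otherwise $f=0$, and the first component is $\delta\rho_A$. If this were nonzero, then $i^*\ge P$ and $\rho_A>0$. By (3), $i^*-P$ would beat $i^*$, which is impossible.

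*Case 2: $B$ moves at step $i^*$.* The slope of $V_\sigma$ is $(0,0)$ if $\delta=0$, and otherwise it is
$$\delta(\rho_A+f,\ \rho_B+g).$$
If $f=-\rho_A$, its first component is 0, as required.

Otherwise $g=0$. Then $\rho_B>0$ would make $i^*-P$ beat $i^*$. So $\rho_B=0$, and the second component is $0=-\rho_B$.

This completes the induction. For the initial configuration, $\mathrm{val}(r)=V_\sigma(0,0,r)$ is a definable function of one variable. Quantifier elimination yields $r_0$, $p$ and the maps $L_j$. For positive costs these maps are constant by Proposition 1. ∎

## 4. Conclusion

The bound that makes the Shortest Connection Game finite can decide its outcome, however large the bound is. This is so even when the costs are 1 and 2 and the equilibrium play has at most two moves. On directed graphs, convergence is decidable when the directed cycles share no vertices, and undecidable already when they share no edges.

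Three questions remain open.

- Is convergence decidable on undirected trees, where players can wait by walking back and forth?
- Do zero costs produce yes-sets outside $\mathcal L$? Our upper bound needs bounded values.
- Is convergence decidable for vertex-disjoint cycles under pessimistic tie-breaking? Example 1 shows that the values are then no longer definable in Presburger arithmetic.
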